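# The Time–Sample Tradeoff of Interaction Pursuit under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exhaustive search for interactions of order $d$ among $p$ covariates takes time $p^d$. Screening methods avoid this cost by assuming heredity, a special covariate distribution, or a marginal signal for every active variable. We determine what is possible without these assumptions. The covariates may depend on one another arbitrarily, provided they retain some independent variation with tails $\exp(-t^\alpha)$, $0<\alpha\le2$. For every $r\ge1$, we show that $s$ interactions of any fixed order and comparable size can be recovered exactly in time $s^{O(1)}np^r$ from $n=\exp\{\widetilde O(s^{\alpha/(r+1)})\}\log p$ observations. For every $r<d$, the exponent $\alpha/(r+1)$ is optimal among statistical query algorithms. Under the sparse noisy parity conjecture, it is optimal among all algorithms up to a constant factor once $d$ is large. A sample size superpolynomial in $s$ is needed by fast statistical query algorithms even when the covariate density is everywhere within a factor $1+o(1)$ of the standard Gaussian density.

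*Running title*: Interaction Pursuit under Arbitrary Dependence

## 1 Introduction

Features often act on a response in combination, and a combination can matter even when none of its members has a main effect. Epistasis in genetics is the standard example (Cordell, 2009). A sparse set of interactions is determined by a number of observations that is logarithmic in the number of covariates $p$. The obstacle is computation, since there are about $p^d$ candidates of order $d$.

One remedy is heredity, which confines the search to variables with main effects (Bien et al., 2013; Hao and Zhang, 2014). Without heredity, Yu et al. (2019) make a single pass over all pairs, and Thanei et al. (2018) obtain a subquadratic running time whose exponent depends on the interaction strength. Fan et al. (2016) achieved a cost linear in $p$ with interaction pursuit (IP). It screens variables by the correlation between $X_j^2$ and $Y^2$, and then selects interactions among the survivors. Jiang and Liu (2014) and Kong et al. (2017) gave related procedures.

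The theory of IP allows dependent, non-Gaussian covariates with tails $\exp(-t^\alpha)$. However, its Condition 3 assumes that each active interaction variable has a detectable marginal signal, and this is verified only for particular Gaussian designs. In learning theory, Andoni et al. (2014) used the squared response to learn sparse polynomials under Gaussian and uniform product distributions. Andoni et al. (2019) treated one noiseless monomial of correlated Gaussian variables. Joshi et al. (2024) characterized the query complexity of sparse functions under product distributions, and Chandrasekaran and Klivans (2025) studied Markov random fields with randomly perturbed external fields. These results leave open whether exhaustive search can be avoided for general dependent covariates, and at what cost in data.

We answer both questions for the model

$$Y=f(\mathbf x)+\varepsilon,\qquad f(\mathbf x)=\sum_{\beta\in\mathcal I}\theta_\beta\,\mathbf x^\beta. \tag{1}$$

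Here $\mathbf x=(X_1,\dots,X_p)$, $\mathbf x^\beta=\prod_jX_j^{\beta_j}$, and $\mathcal I$ is an unknown set of multi-indices of total degree $|\beta|\le d$. A variable is *active* if it occurs in $f$. We normalize so that $|\theta_\beta|\ge1$ on $\mathcal I$ and $\sum|\theta_\beta|\le s$. When the coefficients are comparable, $s$ is proportional to the number of terms. Our main finding is that time of order $p^r$, for $1\le r<d$, corresponds to the sample size given by

$$\log\frac{n}{\log p}\approx s^{\alpha/(r+1)}. \tag{2}$$

For sub-Gaussian covariates, linear time costs about $\exp(s)\log p$ observations, quadratic time $\exp(s^{2/3})\log p$, and cubic time $\exp(s^{1/2})\log p$. The interaction order affects only constants and logarithmic factors.

The paper makes three contributions. First, we give a screening and selection procedure that attains (2) without heredity, marginal signals, or knowledge of the design. To our knowledge, no earlier guarantee for such designs has a time exponent independent of $d$. Second, we prove that (2) cannot be improved by statistical query algorithms for any $r<d$. We also show that the polynomial sample size available under Gaussian designs is destroyed by a vanishing perturbation of the density. Third, we reduce sparse noisy parity to model (1), which extends the lower bound to all algorithms up to a constant factor in the exponent of $s$. The earlier reduction of Klivans and Kothari (2014) concerns agnostic learning, whereas our hard models are correctly specified and have independent Gaussian errors.

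Section 2 presents the screening step and Section 3 the selection step. Section 4 contains the lower bounds, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Interaction screening

Let $\mathcal A$ be the set of active variables. Call $S\subset\{1,\dots,p\}$ an *$r$-cover* if each monomial in $\mathcal I$ has at most $r$ distinct variables outside $S$. Sure screening asks for a $0$-cover. We ask only for an $r$-cover, since the remaining variables of each monomial can be enumerated in time $p^r$.

### 2.1 A covering procedure for interaction screening

Consider $Y=X_1X_2+\varepsilon$. Dependence among the covariates changes every marginal moment that one might screen by. But if $|Y|$ is much larger than $B^2$ and the error is moderate, then $|X_1|$ or $|X_2|$ exceeds $B$, whatever the design. In this sense the active variables account for the large responses.

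Conversely, suppose that $S$ misses $r+1$ variables of one monomial. When these variables are all of size about $s^{1/(r+1)}$, they produce a large response while every variable in $S$ stays moderate. This happens with probability about $\exp(-s^{\alpha/(r+1)})$.

For thresholds $B$ and $t$, define

$$h(S)=P\big(|Y|>t\ \text{ and }\ |X_j|\le B\text{ for all }j\in S\big),$$

and let $\widehat h(S)$ be the corresponding sample proportion. Start from $S=\emptyset$. While $\widehat h(S)\ge3\delta/4$, add to $S$ an index $j$ that minimizes $\widehat h(S\cup\{j\})$. Stop after at most $m$ steps, and call the result $\widehat S$. We take

$$B=(C_1\log s)^{1/\alpha},\quad t=2sB^d,\quad \delta=\exp\{-C_2t^{\alpha/(r+1)}\},\quad m=\lceil4ds\log(2/\delta)\rceil, \tag{3}$$

with constants $C_1,C_2$ fixed in the proof.

Greedy covering was used by Haussler (1988) to learn short conjunctions. Observations with extreme responses were used by Kocaoglu et al. (2014) on the Boolean cube and by Chen and Meka (2020) under Gaussian designs.

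### 2.2 Sure covering property

Fix $\alpha\in(0,2]$, an integer $d\ge2$, and $K\ge1$, and let $s,p\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $(\alpha,d,K)$.

**Condition 1.** Every $\beta\in\mathcal I$ has $|\beta|\le d$ and $|\theta_\beta|\ge1$, and $\sum_\beta|\theta_\beta|\le s$.

**Condition 2.** For all $j$ and $z>0$, $P(|X_j|>z)\le K\exp(-z^\alpha/K)$ and $P(|\varepsilon|>z)\le2\exp\{-z^2/(2s)\}$. Moreover, $E(\varepsilon\mid\mathbf x)=0$.

**Condition 3.** For each set $U$ of at most $d$ indices, there is a probability measure $\nu_U$ on the other coordinates such that, as measures,

$$P(\mathbf x\in dx)\ \ge\ s^{-K}\exp\Big(-K\sum_{j\in U}|x_j|^\alpha\Big)\,dx_U\ \nu_U(dx_{U^c}).$$

Condition 1 gives $|\mathcal I|\le s$ and $|\mathcal A|\le ds$. The covariate bound in Condition 2 is the tail condition of Fan et al. (2016). The errors may be heteroscedastic.

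Condition 3 says that any $d$ covariates occasionally vary independently of the rest, with tails of the same order. It does not involve the response. It holds in each of the following cases.

- The design is Gaussian, with bounded means and variances and smallest eigenvalue bounded below, and $\alpha=2$.
- We have $\mathbf x=\mathbf x'+\mathbf e$, where $\mathbf x'$ is *any* random vector obeying the tail bound. Here $\mathbf e$ is independent of $\mathbf x'$ and has independent coordinates with densities at least $c\exp(-C|z|^\alpha)$. To verify this, restrict to the event that $\mathbf x'_U$ is bounded.
- The design is a mixture that gives weight $s^{-O(1)}$ to one of the above and is otherwise arbitrary.

Some such condition is needed, because with $\pm1$ covariates model (1) contains the noisy parity problem. Put

$$\Gamma_r=s^{\alpha/(r+1)}(\log s)^{d/(r+1)}.$$

**Theorem 1.** *Assume Conditions 1–3, and let $1\le r<d$ and $n\ge\exp(C\Gamma_r)\log p$. With probability at least $1-p^{-1}$, the set $\widehat S$ is an $r$-cover. It has at most $m\le Cs\Gamma_r$ elements and is computed in $O(mnp)$ operations.*

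The size of $\widehat S$ is polynomial in $s$, and it depends neither on $p$ nor on the largest eigenvalue of any covariance matrix. The screening cost is linear in $p$ for every $r$.

## 3 Interaction selection

### 3.1 Selection in the reduced feature space

Let $\mathcal D$ consist of the multi-indices of degree at most $d$ with at most $r$ variables outside $\widehat S$. Then $|\mathcal D|\le s^Cp^r$, and $\mathcal I\subset\mathcal D$ whenever $\widehat S$ is an $r$-cover. Under arbitrary dependence, an average of many high-order monomials can imitate a low-order one. We therefore select one degree at a time, from the top.

Let $M=\lceil s^{C_3}\rceil$ for a large constant $C_3$. Estimate $E(\mathbf x^\beta Y)$ and $E(\mathbf x^{\beta+\beta'})$, as they are needed, by sample means of these variables clipped to $[-M,M]$. Start with $\widehat{\mathcal I}=\emptyset$, and do the following for $e=d,d-1,\dots,0$.

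1. Let $\mathcal V$ consist of the functions $\pm s\,\mathbf x^\beta$ with $\beta\in\widehat{\mathcal I}$, or with $\beta\in\mathcal D$ and $|\beta|\le e$.
2. Set $f_0=0$. For $i=0,\dots,M-1$, choose $v_{i+1}\in\mathcal V$ to minimize the plug-in estimate of $E\{(f_i-Y)v\}$, and let $f_{i+1}$ be the average of $v_1,\dots,v_{i+1}$.
3. Add to $\widehat{\mathcal I}$ each $\beta$ of degree $e$ whose coefficient in $f_M$ has magnitude at least $1/2$, and record its sign.

Step 2 is the greedy approximation scheme of Jones (1992) and Barron (1993).

### 3.2 Exact recovery

A *statistical query algorithm* with tolerance $\tau$ adaptively submits functions $\psi(\mathbf x,Y)$ with values in $[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $E\psi$ (Kearns, 1998; Feldman et al., 2017). The quantity $\tau^{-2}$ plays the role of $n/\log p$, and the number of queries plays the role of time. Our procedure uses the data only through means of bounded functions, so it is also an algorithm of this kind.

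**Theorem 2.** *Assume Conditions 1–3, and let $1\le r<d$.*

*(a) If $n\ge\exp(C\Gamma_r)\log p$, then with probability at least $1-p^{-1}$ we have $\widehat{\mathcal I}=\mathcal I$ and all signs are correct. The two steps take at most $s^Cnp^r$ operations.*

*(b) The same recovery is achieved with $s^Cp^r$ statistical queries of tolerance $\exp(-C\Gamma_r)$. Without screening, $s^Cp^d$ queries of tolerance $s^{-C}$ suffice.*

In particular, a bounded number of interactions of any fixed order and comparable size is found from $O(\log p)$ observations in time $O(p\log p)$.

## 4 Lower bounds

### 4.1 Hiding interactions in a phase

All our hard models share one layout. Fix $2\le k\le d$, an integer $\ell$, and a law $\mu$ on $\mathbb C^\ell$. Put $N=\lfloor p/(2k\ell)\rfloor$ and $[N]=\{1,\dots,N\}$. Arrange the covariates in blocks indexed by $(a,v)\in[k]\times[N]$. Each block holds the real and imaginary parts of a vector in $\mathbb C^\ell$. Under the reference law $P_0$, the blocks are independent with law $\mu$, and any leftover covariates are independent with density proportional to $\exp(-|z|^\alpha/2)$.

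For an unknown $u\in[N]^k$, write $Z_a$ for the block $(a,u_a)$, and set

$$F=\sum_{j=1}^\ell\prod_{a=1}^kZ_{aj},\qquad f=\operatorname{Re}F. \tag{4}$$

Thus $f$ is a sum of $2^{k-1}\ell$ products of $k$ distinct covariates, with coefficients $\pm1$. The design has a density $w(Z_1,\dots,Z_k)$ with respect to $P_0$.

Suppose that $\mu$ is invariant under multiplication by $e^{\mathrm i\omega}$. Then, under $P_0$, the phase of $F$ is uniform given $|F|$ and any $k-1$ of the hidden blocks. We may alter its law without changing the law of those blocks. The next identity uses this freedom to make $f$ independent of them.

**Proposition 1.** *Let $F=\rho e^{\mathrm i\omega}$ with $\rho\ge L>0$ fixed and $\omega$ uniform. For every bounded measurable $g$,*

$$E\Big[\frac{\pi}{2L}\,|\operatorname{Im}F|\,1\{|\operatorname{Re}F|\le L\}\,g(\operatorname{Re}F)\Big]=\frac1{2L}\int_{-L}^Lg(z)\,dz.$$

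The right-hand side does not involve $\rho$. So $k-1$ covariates carry information about the response only through the event $|F|<L$. We choose $\mu$ so that this event has probability at most $\exp(-cs^{\alpha/k})$.

### 4.2 Lower bounds for statistical queries

**Theorem 3.** *Let $K$ be sufficiently large in terms of $(\alpha,d)$, and let $1\le r<d$, $s\ge C$ and $p\ge10s$. Consider a randomized statistical query algorithm with tolerance*

$$\tau\ge\exp\{-c\,s^{\alpha/(r+1)}\}.$$

*Suppose that it outputs an active variable with probability at least $1/2$ in every nonconstant model satisfying Conditions 1–3. Then it makes at least $c\,\tau^2p^{r+1}/s^{r+2}$ queries.*

The hard models have standard normal errors and coefficients $\pm1$. They satisfy Condition 3 with a constant in place of $s^{-K}$.

Theorems 2 and 3 locate the point at which the query exponent drops from $r+1$ to $r$. It is $\log(1/\tau)=s^{\alpha/(r+1)}$, up to a power of $\log s$. Following Joshi et al. (2024), define the *cost* of an algorithm that makes $Q$ queries as $Q/\tau^2$.

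**Corollary 1.** *Let $K$ be as in Theorem 3, let $s=(\log p)^a$ with $a>0$ fixed, and let $p\to\infty$. If $a\alpha<2$, then $\mathcal I$ can be recovered at cost $p^{1+o(1)}$. If $a\alpha>2$ is not an integer, then the least cost of recovering $\mathcal I$ under Conditions 1–3 is*

$$p^{\min\{d,\lfloor a\alpha\rfloor\}+o(1)}.$$

One might hope for a polynomial dependence on $s$ when the covariates are nearly independent and nearly Gaussian. The next result rules this out.

**Theorem 4.** *Let $s\ge C$ and $p\ge10s$. There is a family of models (1) with the following properties.*

*(a) The error is independent standard normal, and $f$ is a sum of at most $s$ products of $d$ distinct covariates, with coefficients $\pm1$.*

*(b) At every point, the density of $\mathbf x$ is within a factor $1\pm Cs^{-1/20}$ of the $N(0,I_p)$ density. Any $d-1$ covariates are exactly independent standard normal.*

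*(c) A statistical query algorithm with tolerance $\tau\ge\exp\{-cs^{1/(5d)}\}$ needs at least $c\,\tau^2p^d/s^{d+1}$ queries to find an active variable with probability $1/2$ throughout the family.*

Under the exact $N(0,I_p)$ design, the same regression functions give $\operatorname{cov}(X_j^2,Y^2)\ge2$ for active $j$ and $0$ for inactive $j$. IP then finds $\mathcal A$ at cost $s^Cp$. With $s=(\log p)^{6d}$, a vanishing relative change of the density therefore raises the cost from $p^{1+o(1)}$ to $p^{d-o(1)}$. That change alters the second moment of every polynomial by a factor of only $1+o(1)$, so population eigenvalue conditions on the design do not exclude it.

### 4.3 A lower bound for arbitrary algorithms

In the *$k$-parity problem*, one may draw independent vectors $z\in\{\pm1\}^{[k]\times[N]}$ with probabilities proportional to $1+\frac12\prod_az_{a,u_a}$. The task is to find $u\in[N]^k$ with probability at least $1/2$.

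Learning a $k$-sparse parity of $N$ bits with noise rate $1/4$ reduces to this problem. One keeps the positively labeled examples, splits the coordinates at random into $k$ groups, pads each group with random bits, and repeats $O_k(1)$ times. The sparse noisy parity conjecture asserts that, for some $c_0>0$ and all large $k$, time $O(N^{c_0k})$ does not suffice. See Valiant (2015) for algorithms.

We use real arithmetic and count a draw from a distribution that does not depend on $p$ as one step.

**Theorem 5.** *Let $K$ be sufficiently large in terms of $(\alpha,d)$, and fix $2\le k\le d$, $r\ge1$ and $s\ge C$. Suppose that, for all large $p$, an algorithm recovers $\mathcal I$ with probability at least $1/2$ under Conditions 1–3, in time $O(np^r)$, from*

$$n\le\exp\{c\,s^{\alpha/(2k+16)}\}\log p$$

*observations. Then the $k$-parity problem can be solved in time $O(N^{r+2})$.*

Take $k$ to be a large constant multiple of $r$, and let $d\ge k$. Under the conjecture, Theorems 2 and 5 show that the sample size needed for time $O(np^r)$ is $\exp\{s^{\Theta(\alpha/r)}\}\log p$ for large $s$.

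## 5 Discussion

Neither heredity nor a marginal signal assumption is needed to find interactions in time linear in $p$. Without them, the worst-case sample size is governed by the probability that one product of unscreened covariates outweighs the rest of the regression function. More time allows more variables in that product, which makes the event more likely. For the same reason heavier tails help here, although they weaken the guarantees of moment-based screening.

The procedure needs the parameters $(\alpha,d,K,s)$, and its sample size is practical only for small $s$. The lower bounds show that a large sample is inherent in the problem. Polynomial guarantees must use more structure than closeness of the density to a Gaussian one.

Three gaps remain. The exponent $\alpha/(r+1)$ is proved exact only for statistical queries. Fast matrix multiplication can lower time exponents by a constant factor (Valiant, 2015), so the answer for general algorithms may differ by such a factor. Next, the models in Theorem 5 have error variance of order $s$ and use the factor $s^{-K}$ in Condition 3, and we have no reduction to the milder models of Theorems 3 and 4. Finally, we have not determined the exact exponent for nearly Gaussian or for bounded covariates.

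# Supplementary Material

Appendix A proves the main results, and Appendix B contains the technical lemmas. Since $s\ge2$, constant factors can be absorbed into $s^C$. We write $\phi$ for the standard normal density and $E_0$ for expectation under $P_0$.

## Appendix A: Proofs of Proposition 1, Theorems 1–5 and Corollary 1

### A.1. Proof of Theorem 1

Integrating Condition 3 over $x_U\in[-1,1]^U$ gives

$$\nu_U(\cdot)\le s^C\,P(\mathbf x_{U^c}\in\cdot). \tag{A.1}$$

We fix $C_2$ in Step 1, independently of $C_1$. We then take $C_1$ so large that $B\ge1$ and

$$P(|\varepsilon|>t/2)\le2e^{-tB^d/4}\le\delta/4,\qquad s^CmKe^{-B^\alpha/K}\le1/2, \tag{A.2}$$

with $C$ as in (A.1). This is possible because $\alpha/(r+1)\le1$, so that $\delta\ge e^{-C_2t}$ and $m\le Cs^2B^d$.

**Step 1.** We show that $h(S)\ge\delta$ whenever $|S|\le m$ and $S$ is not an $r$-cover.

Among the elements of $\mathcal I$ with at least $r+1$ variables outside $S$, choose $\beta$ of largest degree. Let $U$ be its set of variables. Any other $\beta'\in\mathcal I$ that agrees with $\beta$ on $U$ would have larger degree and at least $r+1$ variables outside $S$, which is impossible. Hence, for every $x_{U^c}$, the coefficient of $x^\beta$ in the polynomial $x_U\mapsto f(x)$ is $\theta_\beta$.

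For $R\ge1$, consider the box with $|x_j|\le1$ for $j\in U\cap S$ and $|x_j|\le R$ for $j\in U\setminus S$. After rescaling the box to $[-1,1]^U$, the polynomial has a coefficient of magnitude at least $R^{r+1}$. By Lemma 1, $|f|\ge c_dR^{r+1}$ on a subset of the box of volume at least $c_d$. Take $R=(2t/c_d)^{1/(r+1)}$.

By (A.1) and (A.2), all coordinates in $S\setminus U$ are at most $B$ in magnitude with $\nu_U$-probability at least $1/2$. Condition 3 now yields

$$P\big(|f|\ge2t,\ |X_j|\le B\text{ for all }j\in S\big)\ge\tfrac12c_d\,s^{-K}e^{-KdR^\alpha}\ge2\delta.$$

The last inequality holds for a large $C_2$, because $t\ge s$. Subtracting $P(|\varepsilon|>t/2)$ proves the claim.

**Step 2.** Suppose that $|\widehat h(S)-h(S)|\le\tau$ for all $|S|\le m$, where $\tau\le\delta/(16ds)$.

If all active variables are at most $B$ in magnitude, then $|f|\le t/2$. Thus $h(\mathcal A)\le\delta/4$. Whenever the procedure continues from $S$, we have $h(S)>\delta/2$, and the union bound gives

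$$\sum_{j\in\mathcal A}\{h(S)-h(S\cup\{j\})\}\ge h(S)-h(S\cup\mathcal A)\ge h(S)/2.$$

The selected index $j$ therefore satisfies

$$h(S\cup\{j\})\le\Big(1-\frac1{2ds}\Big)h(S)+2\tau\le\Big(1-\frac1{4ds}\Big)h(S).$$

If all $m$ steps are taken, then $h(\widehat S)\le\delta/2$. Otherwise $h(\widehat S)<3\delta/4+\tau<\delta$. In both cases Step 1 shows that $\widehat S$ is an $r$-cover.

**Step 3.** By (3), $\log(1/\delta)\le C\Gamma_r$, and also $\log s\le C\Gamma_r$. So we may take $\tau=\exp(-C\Gamma_r)$. By Hoeffding's inequality, the assumption of Step 2 fails with probability at most $2(p+1)^m\exp(-n\tau^2/2)$. This is at most $1/(2p)$ for the stated $n$. Each step makes one pass over the observations still counted by $\widehat h(S)$, at cost $O(np)$. ∎

### A.2. Proof of Theorem 2

Take $\tau=\exp(-C\Gamma_r)$ with $C$ so large that also $\tau\le M^{-2}$. Suppose that every mean of a $[-1,1]$-valued function used by the procedure is accurate to within $\tau$, where the clipped variables are divided by $M$.

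In part (b) this holds by definition. In part (a) there are at most $2(p+1)^{2d}$ clipped variables, so it holds with probability at least $1-p^{-1}$ by Hoeffding's inequality. By Section A.1, we have $\mathcal I\subset\mathcal D$.

Each variable $W$ of the form $\mathbf x^\beta Y$ or $\mathbf x^{\beta+\beta'}$ has $EW^2\le Cs^2$, and clipping changes its mean by at most $EW^2/M$. Every moment is therefore estimated to within

$$\zeta=M\tau+Cs^2/M\le Cs^2/M.$$

We use downward induction on $e$. Assume that $\widehat{\mathcal I}=\{\beta\in\mathcal I:|\beta|>e\}$ at the start of round $e$. Then $f$ lies in the convex hull of $\mathcal V$. Norms and inner products below are those of $L^2(P)$.

**Step 1.** We have $E\{(f_i-Y)v\}=\langle f_i-f,v\rangle$, and its estimate has error at most $2s^2\zeta$. Since $f$ is in the convex hull of $\mathcal V$, it follows that $\langle f_i-f,v_{i+1}-f\rangle\le4s^2\zeta$. Also $\|v_{i+1}-f\|^2\le Cs^2$. Hence

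$$(i+1)^2\|f_{i+1}-f\|^2\le i^2\|f_i-f\|^2+8is^2\zeta+Cs^2.$$

Summing over $i$ shows that $g=f_M-f$ satisfies $\|g\|^2\le Cs^4/M$.

**Step 2.** Let $a_j$ be the largest magnitude of a coefficient of $g$ of degree at least $j$, with $a_{d+1}=0$. By the induction hypothesis, $g$ has at most $s$ nonzero coefficients of degree greater than $e$. Lemma 2 therefore gives

$$a_j\le s^C(\|g\|+s\,a_{j+1}),\qquad e\le j\le d.$$

Thus $a_e\le s^CM^{-1/2}$, with $C$ independent of $C_3$. For large $C_3$ this is at most $1/3$. Thresholding at $1/2$ then selects exactly the elements of $\mathcal I$ of degree $e$, with the correct signs. This completes the induction.

There are $(d+1)M$ iterations, and each uses at most $(M+1)|\mathcal D|$ moments. This gives the stated counts of operations and queries. For the last claim, take $\widehat S=\emptyset$ and $r=d$, in which case only $\tau\le M^{-2}$ is needed. ∎

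### A.3. Proof of Proposition 1

The variable $\operatorname{Re}F$ has density $1/(\pi\sqrt{\rho^2-z^2})$ on $(-\rho,\rho)$. When $\operatorname{Re}F=z$, we have $|\operatorname{Im}F|=\sqrt{\rho^2-z^2}$. The two square roots cancel. ∎

### A.4. Proof of Theorem 3

Use the layout of Section 4.1 with $k=r+1$, $\ell=\lfloor s/2^{k-1}\rfloor$, and independent standard normal errors. Since $2k\ell\le2s$, we have $N\ge\max\{5,p/(4s)\}$.

Let $\mu$ be the law of

$$e^{\mathrm i\omega}(1+G_1,\dots,1+G_\ell). \tag{A.3}$$

Here $\omega$ is uniform, each $G_j$ has density proportional to $e^{-|z|^\alpha}$ on $\mathbb C$, and all are independent. Under $P_0$ we have $F=e^{\mathrm i\Omega}\sum_jW_j$, where $\Omega=\sum_a\omega_a$ and $W_j=\prod_a(1+G_{aj})$. The $W_j$ are independent with mean $1$, and $P_0(|W_j|>z)\le C\exp(-cz^{\alpha/k})$.

Put $L=\ell/2$, $\mathcal E=\{|F|\ge L\}$ and $\delta_0=\exp(-\ell^{\alpha/k})$. Define

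$$\bar w=\frac{\pi}{2L}|\operatorname{Im}F|\,1\{|\operatorname{Re}F|\le L\}\,1_{\mathcal E},\qquad w=(1-\delta_0)(\bar w+1_{\mathcal E^c})+\delta_0.$$

**Step 1.** We check the hypotheses of Lemma 3, with $q$ uniform on $[-L,L]$.

Let $\mathcal F_a$ consist of the events that are invariant under the rotations $Z_a\mapsto e^{\mathrm i\omega}Z_a$. Such a rotation preserves $\mu$ and multiplies $F$ by $e^{\mathrm i\omega}$. Proposition 1 therefore gives hypothesis (i). It also gives $E_0(w\mid\mathcal F_a)=1$, so $w$ is a density and any $k-1$ blocks keep their reference law.

Hypothesis (ii) holds because $E_0\{\bar w^2/q(f)\}\le CE_0|F|^2/L\le Cs$.

Lemma 5, applied to real and imaginary parts, gives $P_0(\mathcal E^c)\le C\exp(-c\ell^{\alpha/k})$. Hence $E_0|w-\bar w|\le P_0(\mathcal E^c)+2\delta_0\le\tau/4$, which is hypothesis (iii).

Lemma 3 now gives at least $c\tau^2N^k/s\ge c\tau^2p^{r+1}/s^{r+2}$ queries.

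**Step 2.** Condition 1 is clear. Condition 2 holds because each block has law $\mu$. It remains to verify Condition 3.

Given $U$, let $\mathcal J$ be the set of $j$ for which $U$ contains the real or imaginary part of some hidden entry $Z_{aj}$. Then $|\mathcal J|\le d$. Enlarge $U$ to $U'$ by adding both parts of every complex entry that $U$ meets, and both parts of every $Z_{aj}$ with $a\in[k]$ and $j\in\mathcal J$. Then $|U'|\le C$. Write $\Sigma=\sum_{j\in U'}|x_j|^\alpha$.

Under $P_0$, given the phases, the complex entries are independent. Each has density

$$c\,e^{-|z-e^{\mathrm i\omega}|^\alpha}\ge c'\exp\{-2(|\operatorname{Re}z|^\alpha+|\operatorname{Im}z|^\alpha)\}.$$

This lower bound does not depend on the phases. Therefore

$$P_0(dx)\ge c\,e^{-2\Sigma}\,dx_{U'}\,P_0(dx_{U'^c}). \tag{A.4}$$

Let $F'$ be the sum in (4) restricted to $j\notin\mathcal J$, and let $\mathcal E'=\{|F'-\mathrm i\ell|\le\ell/4\}$. This event depends only on $x_{U'^c}$. It occurs whenever $|\sum_{j\notin\mathcal J}W_j-\ell|\le\ell/8$ and $\Omega$ is within $1/8$ of $\pi/2$ modulo $2\pi$. Thus $P_0(\mathcal E')\ge c$ for large $\ell$.

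We claim that $w\ge e^{-4d\Sigma}$ on $\mathcal E'$. There are two cases.

- If $\Sigma\le\{\ell/(4d)\}^{\alpha/k}$, then each complex entry in $U'$ has modulus at most $\{\ell/(4d)\}^{1/k}$. So $|F-F'|\le\ell/4$ and $|F-\mathrm i\ell|\le L$. It follows that $\bar w\ge\pi/2$ and $w\ge1$.
- Otherwise $\ell^{\alpha/k}\le4d\Sigma$, and $w\ge\delta_0\ge e^{-4d\Sigma}$.

By (A.4), the design dominates $c\,e^{-(4d+2)\Sigma}\,dx_{U'}\,P_0(dx_{U'^c}\mid\mathcal E')$. Absorbing the coordinates in $U'\setminus U$ into $\nu_U$ gives Condition 3 with a constant prefactor. ∎

### A.5. Proof of Corollary 1

If $r+1>a\alpha$, then $\Gamma_r=o(\log p)$. The upper bounds follow from Theorem 2(b).

For the lower bound, let $k=\min\{d,\lfloor a\alpha\rfloor\}$, so that $2\le k<a\alpha$. Then $\exp(-cs^{\alpha/k})\le p^{-d}$ for large $p$. If $\tau<p^{-d}$, the cost exceeds $p^d$. Otherwise Theorem 3 with $r=k-1$ gives $Q/\tau^2\ge p^{k-o(1)}$. ∎

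### A.6. Proof of Theorem 4

Take $k=d$, $\ell=\lfloor s/2^{d-1}\rfloor$, and $P_0=N(0,I_p)$. Put

$$\rho_j=\prod_a|Z_{aj}|,\qquad V=\tfrac12\sum_j\rho_j^2,\qquad V_0=E_0V=2^{d-1}\ell,\qquad L=\ell^{3/5}.$$

Let $\mathcal F_a$ consist of the events that are invariant under separate rotations of the entries of $Z_a$. Given $\mathcal F_a$, the variable $f$ is distributed as $\sum_j\rho_j\cos\omega_j$ with independent uniform phases. Call its density $g_\rho$.

Let $\mathcal E$ be the event that $\max_j\rho_j\le\ell^{1/10}$, that $|V-V_0|\le\ell^{3/4}$, and that at least $c\ell$ of the $\rho_j$ lie in $[1,2]$. The first requirement fails with probability at most $d\ell\exp\{-\ell^{1/(5d)}/2\}$. For the other two, apply Hoeffding's inequality to $\min(\rho_j^2,\ell^{1/5})$ and to $1\{1\le\rho_j\le2\}$. Altogether, $P_0(\mathcal E^c)\le\exp\{-c\ell^{1/(5d)}\}$ for large $\ell$.

**Step 1.** We show that on $\mathcal E$, uniformly in $|y|\le L$,

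$$g_\rho(y)=(2\pi V_0)^{-1/2}e^{-y^2/(2V_0)}\{1+O(\ell^{-1/20})\}. \tag{A.5}$$

Let $I(z)=Ee^{z\cos\omega}$, so that $\log I(z)=z^2/4+O(|z|^4)$ near $0$. Put $\lambda=y/V=O(\ell^{-2/5})$ and $z=\lambda+\mathrm i\xi$. Fourier inversion gives

$$g_\rho(y)=\frac1{2\pi}\int e^{-zy}\prod_jI(\rho_jz)\,d\xi.$$

For $|\xi|\le\ell^{-2/5}$ we have $\sum_j|\rho_jz|^4=O(\ell^{-1/5})$. The integrand is then $\exp\{-y^2/(2V)-V\xi^2/2\}\{1+O(\ell^{-1/5})\}$. This range contributes

$$(2\pi V)^{-1/2}e^{-y^2/(2V)}\{1+O(\ell^{-1/5})\}.$$

For all $\xi$, the integrand has modulus at most $2e^{-y^2/(2V)}\prod_j|\chi_j(\xi)|$. Here $\chi_j$ is the characteristic function of $\rho_j\cos\omega$ when $\omega$ has density proportional to $e^{\lambda\rho_j\cos\omega}$. That density is at least half the uniform one. So for $\rho_j\in[1,2]$,

$$|\chi_j(\xi)|\le\tfrac12+\tfrac12|I(\mathrm i\rho_j\xi)|\le e^{-c\min(\xi^2,1)}.$$

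For the same $j$, van der Corput's lemma gives $|\chi_j(\xi)|\le C(1+|\xi|)^{-1/2}$. Use the latter bound for three such indices, which justifies the inversion, and the former for the rest. The range $|\xi|>\ell^{-2/5}$ then contributes at most $Ce^{-y^2/(2V)}\exp(-c\ell^{1/5})$.

Finally, replacing $V$ by $V_0$ changes the logarithm of the normal density by $O(\ell^{-1/4}\ell^{1/5})$. This proves (A.5).

**Step 2.** Let $q$ be the $N(0,V_0)$ density conditioned on $[-L,L]$, and put $\kappa_\rho=\int_{-L}^Lg_\rho$. On $\mathcal E$, Hoeffding's inequality gives $1-\kappa_\rho\le2\exp(-c\ell^{1/5})$.

On $\mathcal E\cap\{|f|\le L\}$, set $\bar w=q(f)/g_\rho(f)$ and $w=\kappa_\rho\bar w$. Elsewhere set $\bar w=0$ and $w=1$. Then $E_0(w\mid\mathcal F_a)=1$ for every $a$, and (A.5) gives $|w-1|\le C\ell^{-1/20}$. This proves (b), and (a) holds by construction.

Hypothesis (i) of Lemma 3 follows from the definition of $\bar w$. Since $\bar w\le2$, we have $E_0\{\bar w^2/q(f)\}\le2E_0\{\bar w/q(f)\}\le4L$, which gives (ii). Also

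$$E_0|w-\bar w|\le P_0(\mathcal E^c)+4\exp(-c\ell^{1/5})\le\tau/4,$$

which gives (iii). Lemma 3 proves (c). ∎

### A.7. Proof of Theorem 5

We construct a model whose observations can almost be generated from parity samples without knowing $u$. Let $A$ be a large constant. The constants $C$ in bounds of the form $C/A$ below do not depend on $A$. For a large integer $J$, put

$$b=J^{1/\alpha},\qquad \ell=\lceil AJ^3(1+b)^k\rceil,\qquad \sigma=AJ\ell.$$

Take $J$ as large as possible subject to $\sigma^2\le s$. Then $J\ge cs^{\alpha/(2k+16)}$ and $2^{k-1}\ell\le s$. The errors are independent $N(0,\sigma^2)$.

Blocks again have the form (A.3). Now, however, only a uniformly random set of $d$ entries of $G$ is drawn from the density proportional to $e^{-|z|^\alpha}$, and the other entries are zero. We identify a block with its pair $(\omega,G)$, of which the covariates are functions. The set $\mathcal G=\{\|G\|_1\le b\}$ has $\mu(\mathcal G^c)\le Ce^{-cJ}$.

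For a complex function $D$ on $\mathcal G^k$, let $\|D\|_*$ be the infimum of $\sum_i|c_i|$ over all expansions

$$D=\sum_ic_i\prod_{a=1}^kh_{ia}(\omega_a,G_a),\qquad|h_{ia}|\le1.$$

This is the tensor algebra norm of Varopoulos (1967). It is complete and submultiplicative, and it dominates the supremum norm. It does not increase under conjugation or under averaging over a phase.

**Step 1: the design.** Write $F=\ell e^{\mathrm i\Omega}(1+\zeta)$, where

$$\zeta=\ell^{-1}\sum_{\emptyset\ne T\subset[k]}\ \sum_j\prod_{a\in T}G_{aj}.$$

Fix $T$ and $a_0\in T$. Let $\epsilon_{aj}$, for $a\in T\setminus\{a_0\}$, be independent random signs, and let $\epsilon_{a_0j}$ be their product over $a$. Then

$$\sum_j\prod_{a\in T}G_{aj}=E_\epsilon\prod_{a\in T}\Big(\sum_j\epsilon_{aj}G_{aj}\Big).$$

The right-hand side has norm at most $b^{|T|}$. Hence $\|\zeta\|_*\le(1+b)^k/\ell\le1/(AJ^3)$.

Define $\lambda=\log(1+\zeta)$ by its power series. Put $\rho=e^{\operatorname{Re}\lambda}$ and $\Phi=\Omega+\operatorname{Im}\lambda$, so that $f=\ell\rho\cos\Phi$. Then $\|\rho^{-1}-1\|_*\le C\|\zeta\|_*$, and $\|\cos j\Phi\|_*\le e^{j\|\lambda\|_*}\le2$ for $j\le J$.

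Let $T_j$ be the Chebyshev polynomials, and let $E_\omega$ average over a uniform phase. On $\mathcal G^k$ set

$$w=1+2\sum_{j=1}^J\gamma_j\cos j\Phi,\qquad\gamma_j=E_\omega T_j(\rho^{-1}\cos\omega),$$

and set $w=1$ elsewhere.

By Markov's inequality for polynomials, the $i$th derivative of $T_j$ is at most $j^{2i}$ in magnitude on $[-1,1]$. Also $E_\omega T_j(\cos\omega)=0$ for $j\ge1$. Taylor expansion therefore gives

$$\|\gamma_j\|_*\le\exp(j^2\|\rho^{-1}-1\|_*)-1\le CJ^2\|\zeta\|_*.$$

So $\|w-1\|_*\le C/A$, and in particular $1/2\le w\le3/2$.

Let $E_\Omega$ average over $\Omega$ with the $G_a$ fixed. Since $T_j(f/(\ell\rho))=\cos j\Phi$, orthogonality of the cosines gives, on $\mathcal G^k$,

$$E_\Omega\{w\,g(f)\}=E_\omega\,g(\ell\cos\omega)\quad\text{for every polynomial }g\text{ of degree at most }J. \tag{A.6}$$

Taking $g=1$ shows that $w$ is a density.

Conditions 1 and 2 are clear. For Condition 3, all complex entries that meet $U$ are among the perturbed ones with probability at least $\ell^{-d}$. On that event the argument for (A.4) applies. Since $w\ge1/2$, the condition holds with prefactor $c\ell^{-d}\ge s^{-K}$.

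**Step 2: a law that can be simulated.** Put $y=Y/\sigma$ and $H_y(z)=\exp(yz-z^2/2)$. The law $P$ of the blocks and $y$ has density $wH_y(f/\sigma)$ with respect to $P_0\otimes N(0,1)$. Define

$$q(y)=E_\omega H_y(\ell\cos\omega/\sigma).$$

By Jensen's inequality, $q\ge1/2$. On $\mathcal R=\mathcal G^k\times\{|y|\le J\}$, set

$$D_y=wH_y(f/\sigma)-E_\Omega\{wH_y(f/\sigma)\},$$

and set $D_y=0$ elsewhere.

Since $\|f/\sigma\|_*\le2/(AJ)$, we have $\|wH_y(f/\sigma)-1\|_*\le C/A$ for $|y|\le J$. Thus $\|D_y\|_*\le C/A$. Moreover, $D_y$ has mean zero in each hidden block, because it depends on the phases only through $\Omega$.

Let $\bar P$ have density $q(y)+D_y$. To draw from $\bar P$, first draw $y$ from $q\phi$. Then apply Lemma 4 to $D_y/q(y)$, with the expansion supplied by the power series above. For fixed $s$, this takes one parity sample and $O(p)$ steps, and it does not use $u$.

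**Step 3: comparison of the laws.** On $\mathcal R$, the two densities differ by

$$E_\Omega\{wH_y(f/\sigma)\}-E_\omega H_y(\ell\cos\omega/\sigma).$$

By (A.6), the degree-$J$ Taylor polynomial of $H_y$ contributes nothing to this difference. We have $|H_y|\le e^{3/2}$ on the complex disc $|z|\le1/J$. By Cauchy's estimate, the Taylor remainder on $|z|\le2/(AJ)$ is at most $Ce^{-J}$.

Write the Kullback–Leibler divergence as the integral of $a\log(a/a')-a+a'$, where $a$ and $a'$ are the densities of $P$ and $\bar P$. On $\mathcal R$, the integrand is at most $(a-a')^2/a'\le Ce^{-J}$. Off $\mathcal R$, we have $\log(a/a')\le\log3+y^2/2$. Both laws give $\mathcal R^c$ probability at most $Ce^{-cJ}$, and $E_Py^4\le C$. The Cauchy–Schwarz inequality yields

$$\mathrm{KL}(P\,\|\,\bar P)\le Ce^{-cJ}.$$

**Step 4: the reduction.** Set $p=2k\ell N$. For $n$ as in the theorem, $\mathrm{KL}(P^n\|\bar P^n)\le\frac12\log p$.

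Stop the algorithm at its time bound, and let $\mathcal S$ be the event that it returns $\mathcal I$, which determines $u$. By assumption, $P^n(\mathcal S)\ge1/2$. The data processing inequality gives

$$\tfrac12\log\{1/\bar P^n(\mathcal S)\}-\log2\le\tfrac12\log p,$$

so $\bar P^n(\mathcal S)\ge1/(4p)$. Using a divergence in this way, in place of total variation, follows Bai et al. (2015).

Run the algorithm on $8p$ independent simulated data sets. With probability at least $1-e^{-2}$, one run returns $u$. Test each candidate $u'$ on $O(\log p)$ fresh parity samples, using the fact that $\prod_az_{a,u'_a}$ has mean $1/2$ if $u'=u$ and mean $0$ otherwise. The total time is $O(p^{r+1}\log p)=O(N^{r+2})$. ∎

## Appendix B: Some technical lemmas

**Lemma 1.** *There is $c_d\in(0,1]$ with the following property. Let $g$ be a polynomial of degree at most $d$ in $j\le d$ variables, whose largest coefficient has magnitude $a$. Then $|g|\ge c_da$ on a subset of $[-1,1]^j$ of volume at least $c_d$.*

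**Proof.** By equivalence of norms in finite dimensions, $|g|\ge ca$ at some point of the cube, and $g$ is $Ca$-Lipschitz on the cube. Take a small neighborhood of that point. ∎

**Lemma 2.** *Under Conditions 2 and 3, every polynomial $g=\sum g_\beta\mathbf x^\beta$ of degree at most $d$ satisfies, for every $\beta$,*

$$|g_\beta|\le s^C\Big(E|g|+\sum_{|\beta'|>|\beta|}|g_{\beta'}|\Big).$$

**Proof.** Monomials of degree at most $d$ have bounded absolute moments. This settles the case $\beta=0$.

Otherwise, let $U$ be the set of variables of $\beta$. The coefficient of $x^\beta$ in $x_U\mapsto g(x)$ is

$$G(x_{U^c})=g_\beta+\sum g_{\beta'}x^{\beta'-\beta},$$

where the sum runs over the $\beta'\ne\beta$ that agree with $\beta$ on $U$. All of these have larger degree than $\beta$. Condition 3 and Lemma 1 give $\int|G|\,d\nu_U\le s^CE|g|$. By (A.1), $\int|x^{\beta'-\beta}|\,d\nu_U\le s^C$. The triangle inequality completes the proof. ∎

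The next lemma adapts the orthogonality argument of Blum et al. (1994).

**Lemma 3.** *Use the layout of Section 4.1, with $N\ge5$ and independent standard normal errors. Let $q$ be a positive density on $[-L,L]$, $L\ge1$, such that $q(z')\ge cq(z)$ whenever $z,z'\in[-L,L]$ and $|z-z'|\le1$. Let the event $\mathcal E$ and the function $\bar w\ge0$ be determined by $Z_1,\dots,Z_k$, with $\bar w=0$ outside $\mathcal E\cap\{|f|\le L\}$. Assume the following.*

*(i) For each $a$ there is a $\sigma$-field $\mathcal F_a$, containing $\mathcal E$ and making $Z_{a'}$ measurable for all $a'\ne a$, such that $E_0\{\bar w\,g(f)\mid\mathcal F_a\}=1_{\mathcal E}\int gq$ for all bounded $g$.*

*(ii) $E_0\{\bar w^2/q(f)\}\le Cs$, where $0/0=0$.*

*(iii) $E_0|w-\bar w|\le\tau/4$.*

*Then a statistical query algorithm with tolerance $\tau$ that finds an active variable with probability at least $1/2$ for every $u$ makes at least $c\tau^2N^k/s$ queries.*

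**Proof.** Let $\tilde q=q*\phi$ and $R=P_0\otimes\tilde q$. Define

$$\Lambda_u=\bar w\,\phi(y-f)/\tilde q(y)+1_{\mathcal E^c}.$$

By (i), integrating $\Lambda_u$ over any one hidden block gives $1$. If $u\ne u'$, some block is hidden for $u$ and not for $u'$. Hence the functions $\Lambda_u-1$ are orthogonal in $L^2(R)$.

For $|z|\le L$, choose a unit interval $I\subset[-L,L]$ that contains $z$. Then $\tilde q(y)\ge cq(z)\int_I\phi(y-z')\,dz'$, and Jensen's inequality gives

$$\int\frac{\phi(y-z)^2}{\tilde q(y)}\,dy\le\frac C{q(z)}\int_Ie^{(z-z')^2}dz'\le\frac C{q(z)}.$$

By (ii), $\|\Lambda_u-1\|_{L^2(R)}^2\le Cs$. Bessel's inequality shows that, for any query $\psi$, at most $Cs/\tau^2$ values of $u$ have $|E_R\psi(\Lambda_u-1)|>\tau/2$.

By (i), $P_0(\mathcal E^c)=E_0(w-\bar w)$. So the $L^1$ distance between $\Lambda_uR$ and the true law of $(\mathbf x,Y)$ is at most $E_0|w-\bar w|+P_0(\mathcal E^c)\le\tau/2$. Thus $E_R\psi$ is a valid answer for all but $Cs/\tau^2$ values of $u$.

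Let the oracle return $E_R\psi$ whenever this is valid. Fix the algorithm's random bits, and follow its run on the answers $E_R\psi$. If it makes at most $Q$ queries, this is its actual run for all but $CQs/\tau^2$ values of $u$. The variable it outputs is active for at most a fraction $1/N$ of the $u$. Averaging over $u$ and the random bits gives

$$\frac12\le\frac{CQs}{\tau^2N^k}+\frac15,$$

which is the claimed bound. ∎

**Lemma 4.** *Let $D$ be a real function of $k$ blocks that vanishes outside $\mathcal G^k$, has $\mu$-mean zero in each argument, and satisfies $\|D\|_*\le4^{-k-1}$. Given one $k$-parity sample with secret $u$, one can generate blocks with density $1+D(Z_1,\dots,Z_k)$ with respect to $P_0$, without knowing $u$.*

**Proof.** Take an expansion of $D$ with total weight at most $2\|D\|_*$, and extend its factors by zero outside $\mathcal G$. Passing to real parts multiplies the weight by at most $2^k$. Centering every factor leaves $D$ unchanged and multiplies the weight by at most another $2^k$. We obtain $D=\sum_ic_i\prod_ah_{ia}$, with real mean-zero factors $|h_{ia}|\le1$, weights $c_i\ge0$, and $\sum_ic_i\le1/2$.

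Choose the index $i$ with probability $2c_i$. With the remaining probability, take all factors to be zero. Given the parity sample $z$, draw the blocks independently, giving block $(a,v)$ the density $1+z_{a,v}h_{ia}$ with respect to $\mu$.

The only nonempty product of coordinates of $z$ with nonzero mean is $\prod_az_{a,u_a}$, and its mean is $1/2$. So averaging over $z$ gives the density $1+\frac12\prod_ah_{ia}(Z_a)$. Averaging over $i$ gives $1+D$. ∎

**Lemma 5** (Fan et al., 2016, Lemma 6; Hao and Zhang, 2014, Lemma B.4). *Let $W_1,\dots,W_\ell$ be independent real variables with $P(|W_j|>z)\le a_1\exp(-a_2z^\gamma)$ for all $z>0$, where $0<\gamma\le1$. There are $a_3,a_4>0$, depending only on $(a_1,a_2,\gamma)$, such that for $0<\eta\le1$,*

$$P\Big\{\Big|\ell^{-1}\sum_j(W_j-EW_j)\Big|>\eta\Big\}\le a_3\exp(-a_4\ell^\gamma\eta^2).$$
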